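# On the range of crystalline order in low-energy planar clusters

Claude

*Autonomous unpublished manuscript*

**Abstract.** Caroccia, DeMason and Maggi proved, under assumptions on the topology and the size of the cells, that a planar cluster of $N$ unit-area chambers with perimeter at most $12^{1/4}N+M\sqrt N$ consists mostly of almost regular hexagons. Under the same assumptions, we determine how far these hexagons must assemble into a honeycomb. Their positions are ordered up to distance $N^{1/4}/\sqrt{\log N}$, and their orientations at all distances $o(\sqrt N)$. Once $M$ exceeds a universal constant, the first scale is optimal and there need be no grains: any list of $N$ orientations can be realized, with mean square error $O(N^{-1/2})$. The same construction shows that any $N$ areas $v_h$ in a fixed compact subset of $(0,\infty)$ can be enclosed and separated with perimeter at most $12^{1/4}\sum_h\sqrt{v_h}+O(\sqrt N)$.

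## 1. Introduction

### 1.1. Overview

The cells of a honeycomb have a common shape, a common orientation, and centers on a common lattice. Hales [Ha] proved that this arrangement minimizes perimeter. Caroccia, DeMason and Maggi [CDM] showed that the first of the three properties survives in clusters whose excess perimeter is only of the order of a boundary term. This paper is about the other two.

One might expect a low-energy cluster to be a polycrystal, that is, to split as $N\to\infty$ into at most countably many grains, each with a single orientation. Our main result (Theorem 1.1) shows that this is false: *the low-energy condition, with a large enough constant, puts no restriction on the distribution of the orientations.* We also find the distances over which orientations and positions do have to be coherent (Theorems 1.2 and 1.3).

### 1.2. Low-energy clusters and the shape of their chambers

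We identify $\mathbb R^2$ with $\mathbb C$ and set $\lambda=12^{1/4}$. Let $H$ be the open unit-area regular hexagon centered at $0$ with a vertex on the real axis. Its side is $\ell=\lambda/3$, and its translates by a triangular lattice $\Lambda$ tile the plane. A **honeycomb** is the image of this tiling under a rigid motion.

An **$N$-cluster** $\mathcal E$ consists of disjoint open sets $\mathcal E(1),\dots,\mathcal E(N)$, its **chambers**, with finite area and Lipschitz boundary. Its perimeter $P(\mathcal E)$ is the length of $\partial\mathcal E=\bigcup_h\partial\mathcal E(h)$. Its **cells** are the components of $\mathbb C\setminus\partial\mathcal E$. A bounded cell that lies in no chamber is a **void**.

Following [CDM], a cluster with unit-area chambers belongs to $\mathcal C(N,M)$ when:

- $\partial\mathcal E$ is a finite connected trivalent graph with Lipschitz edges, and each cell has at least two edges;
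- each cell with at most six edges has area at least $1/100$;
- $P(\mathcal E)\le\lambda N+M\sqrt N$.

The scale $\sqrt N$ is the natural one. By Heppes and Morgan [HM], the least perimeter of a unit-area $N$-cluster exceeds $\lambda N$ by a quantity of exactly this order.

For $z\in\mathbb C\setminus\{0\}$, the distance of a set $E$ from the hexagon $zH$ is
$$d(E;z)=\inf_{x\in\mathbb C}|E\triangle(x+zH)| .$$
Only translations are allowed here, so $d$ detects the orientation.

**Theorem A** ([CDM, Theorem 1.2]). *If $\mathcal E\in\mathcal C(N,M)$, then all but $CM\sqrt N$ chambers are connected and have six edges, and*
$$\sum_{h=1}^N\min_\theta d(\mathcal E(h);e^{i\theta})^2\le CM\sqrt N .$$

Order beyond single cells is known in neighboring settings. On a fixed flat torus tiled by a honeycomb, Caroccia and Maggi [CM] control the distance from that honeycomb by the excess perimeter. Del Nin [DN] studies the global shape of large minimizing clusters. For sticky disks, an excess energy $O(\sqrt N)$ does force a polycrystal, by De Luca, Novaga and Ponsiglione [DNP] and Friedrich, Kreutz and Schmidt [FKS]. See [KZ] for a recent result of this kind for charged hard spheres.

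### 1.3. Collective order and main results

**Theorem 1.1** (Low-energy clusters without grains). *There are universal constants $M_*$ and $C$ with the following property. For every $N\ge2$ and all angles $\theta_1,\dots,\theta_N$, there is $\mathcal E\in\mathcal C(N,M_*)$, with simply connected chambers, such that*
$$\sum_{h=1}^N d(\mathcal E(h);e^{i\theta_h})^2\le C\sqrt N .\tag{1.1}$$
*In particular, there is $\mathcal E\in\mathcal C(N,M_*)$ such that*
$$\#\{h: d(\mathcal E(h);e^{i\theta})\le\tau\}\le C\tau N\qquad\text{for all }\theta\in\mathbb R,\ \tau\ge N^{-1/6}.\tag{1.2}$$

Thus no orientation is shared, in the limit, by a positive fraction of the chambers. The bound (1.2) is as strong as possible. Indeed, fix $M$ and $\tau\in(0,1)$, and let $N$ be large. By Theorem A and the pigeonhole principle, every cluster in $\mathcal C(N,M)$ has an angle $\theta$ for which the left-hand side is at least $c\tau N$.

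The absence of grains cannot come from mixing different orientations on a fine scale.

**Theorem 1.2** (Range of orientational order). *If $\mathcal E\in\mathcal C(N,M)$, there are angles $\theta_h$ with $\sum_h d(\mathcal E(h);e^{i\theta_h})^2\le CM\sqrt N$ such that the function $w=\sum_he^{6i\theta_h}1_{\mathcal E(h)}$ satisfies*
$$\frac1N\int_{\mathbb C}|w(x+y)-w(x)|^2\,dx\le CM\,\frac{|y|}{\sqrt N}\qquad\text{for all }|y|\ge1 .\tag{1.3}$$
*Here $C$ is universal.*

Positions lose coherence much sooner. We say that $\mathcal E$ is an **$\varepsilon$-honeycomb in a disk $B$** if there is a honeycomb such that each of its hexagons $H'$ with center in $B$ satisfies $|H'\triangle\mathcal E(h)|\le\varepsilon$ for some $h$.

**Theorem 1.3** (Range of positional order). *There are universal positive constants $C$, $M_*$ and $\varepsilon_*$ such that the following holds.*

*(i) Let $\mathcal E\in\mathcal C(N,M)$, $r\ge2$ and $\varepsilon\in(0,1)$. With at most $CM\sqrt N\,\varepsilon^{-2}r^2\log r$ exceptions, each chamber contains a point $x$ such that $\mathcal E$ is an $\varepsilon$-honeycomb in $B(x,r)$. In particular, for large $N$ this holds for at least half of the chambers with*
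$$r=c(\varepsilon,M)\,N^{1/4}/\sqrt{\log N}.$$

*(ii) For every large $N$ there is $\mathcal E\in\mathcal C(N,M_*)$, diffeomorphic to a simply connected piece of a honeycomb, which is not an $\varepsilon_*$-honeycomb in any disk of radius $10\,N^{1/4}/\sqrt{\log N}$.*

**Remark 1.4.** We do not optimize $M_*$, and our examples are not claimed to be minimizers. They delimit what can be deduced from membership in $\mathcal C(N,M)$ for general $M$.

### 1.4. A realization theorem and strategy of proof

Theorem 1.1 is a special case of a construction in which both the size and the orientation of every hexagon are prescribed.

**Theorem 1.5** (Realization theorem). *Let $K\ge1$, $N\ge2$, and let $z_1,\dots,z_N\in\mathbb C$ satisfy*
$$1/K\le|z_h|\le K,\qquad\sum_{h<N}|z_{h+1}-z_h|\le K .$$
*Then there is an $N$-cluster $\mathcal E$, with simply connected chambers and connected trivalent boundary, such that $|\mathcal E(h)|=|z_h|^2$ for all $h$, and*
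$$P(\mathcal E)\le\lambda\sum_h|z_h|+C_K\sqrt N,\qquad\sum_hd(\mathcal E(h);z_h)^2\le C_K\sqrt N .\tag{1.4}$$
*If $|z_h|=1$ for all $h$, then $\mathcal E\in\mathcal C(N,C_K)$.*

**Corollary 1.6** (Unequal areas). *For all $v_1,\dots,v_N\in[1,\rho]$ there is a cluster with areas $v_h$ and perimeter at most $\lambda\sum_h\sqrt{v_h}+C_\rho\sqrt N$.*

**Remark 1.7.** The quantity $\lambda\sum_h\sqrt{v_h}$ is the usual benchmark for polydisperse foams [GJJF, TGF]. If the areas take $n$ values, building one honeycomb for each value gives a remainder $C\sqrt{nN}$. The corollary removes the dependence on $n$.

The case of equal areas shows that neither $\lambda$ nor the order $\sqrt N$ can be lowered in a bound valid for all $v$. Particular lists of areas can be enclosed more cheaply; see [TGF, NNP].

Here is the idea behind Theorem 1.5. Two honeycombs with misfit $\delta$ can be joined by a row of dislocations, at a cost of order $\delta\log(1/\delta)$ per unit length. This is the law of Read and Shockley [RS], proved in a continuum model by Lauteri and Luckhaus [LL] and Fortuna, Garroni and Spadaro [FGS]. The logarithm suggests that letting the orientation drift across the cluster in many small steps costs $\sqrt N\log N$.

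We instead lay out the list $z_h$ along Lebesgue's space-filling order. All changes then occur across the sides of dyadic rectangles. In generation $k$ there are $2^k$ interfaces, each of length about $2^{-k/2}\sqrt N$, and their misfits have bounded sum. They cost $O(k2^{-k/2}\sqrt N)$, which is summable in $k$.

To turn this into a cluster with exactly the prescribed areas, we encode the honeycomb by a map into $\mathbb C/\Lambda$, so that the generations can simply be added. A cancellation between sibling rectangles gives the right number of cells of each kind. A fixed point argument then corrects the areas.

Theorem 1.2 rests on an identity for the seventh powers of the sides of a hexagon. Theorem 1.3 combines geometric rigidity [FJM] with the logarithmic failure of the embedding of $H^1$ into $L^\infty$. The parameter $e^{6i\theta}$, and the distinction between the two kinds of order, come from the theory of two-dimensional crystals [Me, HN].

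### 1.5. Organization of the paper

Section 2 deduces Theorem 1.1 and Corollary 1.6 from Theorem 1.5. After a perimeter estimate in Section 3, Theorem 1.5 is proved in Sections 4 and 5. Sections 6 and 7 prove Theorems 1.2 and 1.3. Appendix A extracts from [CDM] the information on single cells that they need.

In Sections 3–5 constants may depend on $K$. Elsewhere they are universal.

## 2. From the realization theorem to clusters without grains

We shall use the elementary estimate
$$|H\triangle(x+e^{i\theta}H)|\ge c\min\{1,\ |x|+\operatorname{dist}(\theta,\tfrac\pi3\mathbb Z)\}.\tag{2.1}$$
By compactness, it only has to be checked for small $(x,\theta)$. There it holds because no nonzero infinitesimal rigid motion is tangent to all of $\partial H$.

*Proof of Theorem 1.1 and Corollary 1.6.* Reduce the angles modulo $\pi/3$ and list them in increasing order. Theorem 1.5, with $z_h=e^{i\theta_h}$ and $K=2$, gives (1.1).

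For (1.2), take $\theta_h=\pi h/(3N)$. By (1.1), at most $C\sqrt N/\tau^2\le C\tau N$ chambers satisfy $d(\mathcal E(h);e^{i\theta_h})>\tau$. If any other chamber satisfies $d(\mathcal E(h);e^{i\theta})\le\tau$, then (2.1) puts $\theta_h$ within $C\tau$ of $\theta$ modulo $\pi/3$. This happens for at most $C\tau N$ indices.

For the corollary, list the areas in increasing order and take $z_h=\sqrt{v_h}$ and $K=\sqrt\rho$. ∎

## 3. The perimeter of deformed hexagons

A complex number is identified with the matrix of multiplication by it.

**Lemma 3.1.** *There is $\epsilon_0>0$ with the following property. Let $D_i=f_i(H)$ be finitely many disjoint sets, where $f_i\in C^1(\overline H;\mathbb C)$ and*
$$\|\nabla f_i-z_i\|_{L^\infty(H)}\le\epsilon_i\le\epsilon_0,\qquad 1/K\le|z_i|\le K .$$
*Assume that any two of their closures are disjoint or meet along one full common side. Call a side **free** if it belongs to only one $D_i$. Then*
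$$\mathcal H^1\Big(\bigcup_i\partial D_i\Big)\le\lambda\sum_i\sqrt{|D_i|}+C\sum_i\epsilon_i^2+C\,\#\{\text{free sides}\}.$$

*Proof.* Fix $D=D_i$ and drop the index. Let $\Pi$ be the straight hexagon with the same vertices as $D$. For a side $\gamma$ of $D$, let $\ell_\gamma$ be the length of its chord. Let $\alpha_\gamma$ be the signed area between $\gamma$ and the chord, counted as positive outside $\Pi$. Then
$$\ell_\gamma=\ell|z|+O(\epsilon),\qquad\alpha_\gamma=O(\epsilon),\qquad\mathcal H^1(\gamma)=\ell_\gamma+O(\epsilon^2).$$

The quantity $P(\Pi)-2\lambda\sqrt{|\Pi|}$ is a smooth nonnegative function of the vertices, and it vanishes at regular hexagons. Hence it is $O(\epsilon^2)$. Since $|\Pi|=|D|-\sum_\gamma\alpha_\gamma$ and $\sqrt{|D|}=|z|+O(\epsilon)$, we obtain
$$P(D)=2\lambda\sqrt{|D|}-\lambda\ell\sum_\gamma\frac{\alpha_\gamma}{\ell_\gamma}+O(\epsilon^2).$$
When we sum over $i$, the two terms $\alpha_\gamma/\ell_\gamma$ of a common side cancel, and its length is counted twice. Each free side contributes $O(1)$. ∎

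## 4. Proof of the realization theorem, part one

In this section we construct a map $u$ into the torus $\mathbb T=\mathbb C/\Lambda$. Where $\nabla u\approx1/z$, the preimages of $H$ will be close to translates of $zH$. The building block is a rectangle framed by dislocations.

**Lemma 4.1.** *Let $Q$ be a rectangle with sides in $[s,2s]$, and let $p\in\mathbb C\setminus\{0\}$. There are a finite set $S\subset Q$ and a locally Lipschitz map $u:\mathbb C\setminus S\to\mathbb T$, equal to $0$ outside $Q$, such that*
$$\nabla u=p\,1_Q+e'+e'' .$$
*Both $e'$ and $e''$ vanish outside $Q$, the field $e'$ vanishes outside the $1$-neighborhood of $S$, and*
$$\#S+\|e'\|_{L^1}\le Cs|p|,\qquad\|e''\|_{L^2}^2\le Cs|p|\log\Big(2+\frac1{|p|}\Big),\qquad\|e'+e''\|_{L^1}\le Cs .$$

*Proof.* If $s|p|\le1$, take $u=0$, $S=\varnothing$, $e'=0$ and $e''=-p1_Q$.

Otherwise, divide $Q$ into $n\times n$ congruent tiles, with $n=\lceil s|p|\rceil+2$. Their sides are comparable to $1/|p|$. Set $u=0$ on $\partial Q$. Set $u(x)=px\bmod\Lambda$ on the union of the closed tiles that do not meet $\partial Q$.

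Each remaining grid edge joins these two sets. Along it, interpolate with constant speed on a shortest path of $\mathbb T$. Then $u$ is $C|p|$-Lipschitz on the boundary of each of the $4n-4$ outer tiles. Extend it inside each outer tile as a constant along the rays from the center $x_0$, and let $S$ be the set of these centers.

The error $\nabla u-p$ vanishes on the inner tiles, and is bounded by $C/|x-x_0|$ on an outer tile. Let $e'$ be its part in $\{|x-x_0|<1\}$, and $e''$ the rest. Integration in polar coordinates on each outer tile gives the estimates. ∎

We now fix $z_1,\dots,z_N$ as in Theorem 1.5.

*Step one: the space-filling order.* Let $V=\sum_h|z_h|^2$ and $Q_0=[0,\sqrt V)^2$. Bisect $Q_0$ repeatedly into half-open rectangles, alternating vertical and horizontal cuts. The $k$-th generation $\mathcal Q_k$ consists of $2^k$ congruent rectangles, with sides comparable to $s_k=2^{-k/2}\sqrt V$. Note that $\sum_ks_k\le C\sqrt N$. The two halves $Q'$, $Q''$ of a rectangle $Q$ are translates of each other.

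Interlacing the binary digits of the two coordinates of $x/\sqrt V$, and multiplying by $V$, defines an injective measure-preserving map $t:Q_0\to[0,V)$. The rectangles of $\mathcal Q_k$ are the preimages of the $2^k$ dyadic subintervals of $[0,V)$.

Split $[0,V)$ into consecutive half-open intervals $J_h$ of lengths $|z_h|^2$. Define
$$a(x)=1/z_h\quad\text{if }t(x)\in J_h,\qquad a=0\quad\text{outside }Q_0 .$$
Setting $\Omega_\tau=\{x\in Q_0:t(x)<\tau\}$, we have
$$h-1\le\int_{\Omega_\tau}|a|^2\le h\qquad\text{for }\tau\in\overline{J_h}.\tag{4.1}$$

Let $G=a1_{\Omega_\tau}$ for some $\tau\in[0,V]$; this includes $G=a$. As a function of $t$, $G$ is bounded and has bounded variation, uniformly in $\tau$ and $N$. Therefore
$$\sum_{Q\in\mathcal Q_k}\operatorname{osc}_QG\le C\qquad\text{for every }k .\tag{4.2}$$

Let $m$ be the first generation with $s_m\le1$. Let $a_m$ be obtained by averaging $a$ on each rectangle of $\mathcal Q_m$. By (4.2), $\|a-a_m\|_{L^1}\le C$. The Haar expansion of $a_m$ reads
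$$a_m=a_01_{Q_0}+\sum_{k<m}\sum_{Q\in\mathcal Q_k}p_Q\,(1_{Q'}-1_{Q''}),\qquad\sum_{Q\in\mathcal Q_k}|p_Q|\le C,\tag{4.3}$$
where $a_0$ is the mean of $a$. So the total variation of $a_m$ on $\mathbb C$ is at most $C\sum_ks_k\le C\sqrt N$, and
$$\int_{\mathbb C}|a(x+y)-a(x)|\,dx\le C(1+|y|)\sqrt N .\tag{4.4}$$

*Step two: adding the generations.* For each $Q$ in (4.3) with $p_Q\ne0$, apply Lemma 4.1 to $(Q',p_Q)$. From the resulting map subtract its translate to $Q''$. We obtain a $\mathbb T$-valued map $u_Q$ with
$$\nabla u_Q=p_Q(1_{Q'}-1_{Q''})+e_Q,\qquad e_Q=e'_Q+e''_Q .$$
The error is supported in $Q$, and its two halves are opposite translates of each other. Hence
$$\int e_Q=0,\qquad\|e_Q\|_{L^1}\le Cs_k\qquad\text{for }Q\in\mathcal Q_k.\tag{4.5}$$

Define $u(x)=a_0x+\sum_Qu_Q(x)$ on $Q_0\setminus S$, where $S$ collects all the singular points. Then $\nabla u=a+e$ in $Q_0$, where
$$e=e'+e'',\qquad e'=\sum_Qe'_Q,\qquad e''=a_m-a+\sum_Qe''_Q .$$

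The function $x\mapsto x\log(2+1/x)$ is increasing and concave. The rectangles of one generation are disjoint. So Lemma 4.1, (4.3) and Jensen's inequality give
$$\Big\|\sum_{Q\in\mathcal Q_k}e''_Q\Big\|_{L^2}^2\le Cs_k\sum_{Q\in\mathcal Q_k}|p_Q|\log\Big(2+\frac1{|p_Q|}\Big)\le C(k+1)\,2^{-k/2}\sqrt N .$$
The square roots of these bounds are summable in $k$. Let $Z$ be the $1$-neighborhood of $S$, so that $e'=0$ outside $Z$. Since generation $k$ contributes at most $Cs_k$ to $\#S$ and to $\|e'\|_{L^1}$, we conclude that
$$|Z|+\|e'\|_{L^1}+\|e''\|_{L^2}^2\le C\sqrt N .\tag{4.6}$$

*Step three: a cancellation.* Denote the scalar product of matrices by a colon. By (4.5), for $Q\in\mathcal Q_k$ we have $|\int G:e_Q|\le Cs_k\operatorname{osc}_QG$. Summing with the help of (4.2), and recalling that $\|a-a_m\|_{L^1}\le C$, we obtain
$$\Big|\int_{\Omega_\tau}a:e\Big|\le C\sqrt N\qquad\text{for every }\tau\in[0,V].\tag{4.7}$$
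From (4.6) alone one would only get $N^{3/4}$, which is not enough for the next section.

## 5. Proof of the realization theorem, part two

*Step one: the cells.* Let $\zeta$ be a smooth radial probability density supported in $B(0,1)$. At points of $Q_0$ whose distance from $S\cup\partial Q_0$ exceeds $1$, define $\tilde u=\zeta*u$ by mollifying a local $\mathbb C$-valued lift of $u$. This is a well-defined smooth map into $\mathbb T$, and $\nabla\tilde u=\zeta*(a+e)$.

Set $R=20K$. For a disk $B$, let
$$\eta(B)^2=\int_B|e''|^2+\int_B\int_B|a(y)-a(y')|^2\,dy\,dy' .$$
Call a disk $B$ of radius $R$ or $3R$ **regular** if $B\subset Q_0\setminus Z$ and $\eta(B)\le\eta_0$, where $\eta_0$ is a small constant.

If $B$ is regular, there is a value $c$ of $a$ on $B$ with $\|a-c\|_{L^2(B)}\le C\eta(B)$. On the concentric disk whose radius is smaller by $1$, we then have
$$|\nabla\tilde u-c|\le C\eta(B)\le\frac1{10K},\tag{5.1}$$
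provided $\eta_0$ is small enough. Since $|c|\ge1/K$, any lift of $\tilde u$ to that disk is a diffeomorphism onto its image. It multiplies distances by a factor between $0.9|c|$ and $1.1|c|$.

A **site** is a point $x$ such that $B(x,R)$ is regular and $\tilde u(x)=0$. The lift vanishing at $x$ has an inverse $f_x$ defined on $B(0,10)$. Set $D_x=f_x(H)$, so that
$$B\big(x,\tfrac1{3K}\big)\subset D_x\subset B(x,K).$$
The set $D_x$ is a component of $\tilde u^{-1}(H\bmod\Lambda)$, and it contains only one zero of $\tilde u$. So distinct sites give disjoint cells. The only cells that can touch $D_x$ are the six sets $f_x(\mu+H)$, with $\mu$ a shortest vector of $\Lambda$. Thus the cells meet side to side, as Lemma 3.1 requires.

The disks $B(x,R)$ centered at sites have bounded overlap. Writing $\eta_x=\eta(B(x,R))$, we deduce from (4.4) and (4.6) that
$$\sum_{x\text{ site}}\eta_x^2\le C\sqrt N .\tag{5.2}$$

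Let $Y$ be the set of $y\in Q_0$ for which $B(y,3R)$ is not regular. The same two estimates and Chebyshev's inequality give $|Y|\le C\sqrt N$. If $y\in Q_0\setminus Y$, every zero of $\tilde u$ in $B(y,2R)$ is a site, and by (5.1) the closed cells cover $B(y,R)$. In particular, a cell with a free side is contained in $Y$. Hence
$$\Big|Q_0\setminus\bigcup_xD_x\Big|+\#\{\text{free sides}\}\le C\sqrt N .\tag{5.3}$$

*Step two: counting the cells.* In each cell $D_x$, mark a point $y_x$ such that
$$\|a-a(y_x)\|_{L^2(B(x,R))}\le C\eta_x .$$
Let $n(\tau)$ be the number of marked points in $\Omega_\tau$. We claim that
$$n(\tau)=\int_{\Omega_\tau}|a|^2+O(\sqrt N)\qquad\text{for }\tau\in[0,V].\tag{5.4}$$

Let $W$ be the union of the cells being counted. The set $\Omega_\tau$ is a union of at most one rectangle from each generation $k\le m$, together with a subset of one further rectangle of generation $m$. So the cells that meet both $\Omega_\tau$ and its complement have total area at most $C\sum_{k\le m}s_k$. With (5.3), this gives
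$$|W\triangle\Omega_\tau|\le C\sqrt N .\tag{5.5}$$

The integral of $\det\nabla\tilde u$ over any cell is $|H|=1$. Since $a$ is a conformal matrix,
$$\det\nabla\tilde u=|a|^2+a:(\nabla\tilde u-a)+\det(\nabla\tilde u-a).$$
The last term has integral $O(\eta_x^2)$ over $D_x$. Summing over the cells in $W$ and using (5.2), we find
$$n(\tau)=\int_W|a|^2+\int_Wa:(\zeta*a-a)+\int\big(\zeta*(a1_W)\big):e+O(\sqrt N).$$

The first integral is controlled by (5.5), and the second is $O(\sqrt N)$ by (4.4). For the third, set $F=\zeta*(a1_W)-a1_{\Omega_\tau}$. This function is bounded. The proof of (4.4) applies equally to $a1_{\Omega_\tau}$, so (5.5) gives $\|F\|_{L^1}\le C\sqrt N$. By (4.6),
$$\Big|\int F:e\Big|\le C\|e'\|_{L^1}+C\|F\|_{L^2}\|e''\|_{L^2}\le C\sqrt N .$$
Together with (4.7), this proves (5.4).

*Step three: labelling the cells.* Number the cells $D_1,\dots,D_n$ by increasing value of $t$ at their marked points. Denote their data by $x_i$, $y_i$, $f_i$, $\eta_i$, and define $h(i)$ by $t(y_i)\in J_{h(i)}$. By (4.1) and (5.4),
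$$|n-N|\le C\sqrt N,\qquad|h(i)-i|\le C\sqrt N .$$
Discard the cells with $i>N$.

Bound $|z_{h(i)}-z_i|$ by the sum of the increments $|z_{j+1}-z_j|$ between the two indices. Each increment is used for at most $C\sqrt N$ values of $i$. Hence $\sum_i|z_{h(i)}-z_i|\le C\sqrt N$, and the same holds for the sum of the squares.

Since $a(y_i)=1/z_{h(i)}$, (5.1) gives $|\nabla f_i-z_{h(i)}|\le C\eta_i$. Therefore
$$\epsilon_i:=\|\nabla f_i-z_i\|_{L^\infty(H)}\qquad\text{satisfies}\qquad\sum_i\epsilon_i^2\le C\sqrt N .\tag{5.6}$$
The area errors $b_i=|z_i|^2-|D_i|$ are $O(\epsilon_i)$, so $\|b\|_{\ell^2}^2\le C\sqrt N$.

*Step four: correcting the areas.* We use a fixed point argument of the kind familiar from the prescribed Jacobian equation [DM], combined with truncation by the maximal function [AF].

Fix a smooth function $\beta$ with integral $1$, supported in $B(0,1/(3K))$. For a real vector $g=(g_i)$, let $\xi_g$ be the gradient of the Newtonian potential of $\sum_ig_i\beta(\cdot-x_i)$. The bumps are supported in distinct cells. By this and Plancherel's theorem,
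$$\int_{D_i}\operatorname{div}\xi_g=g_i,\qquad\|\nabla\xi_g\|_{H^2(\mathbb C)}\le C\|g\|_{\ell^2}.$$

Let $\pi_\kappa$ be the nearest-point projection onto the ball of radius $\kappa$ in the space of matrices. The function $\det\circ\,\pi_\kappa$ is $\kappa$-Lipschitz. So the map
$$g\longmapsto\Big(b_i-\int_{D_i}\det(\pi_\kappa\nabla\xi_g)\Big)_i$$
has Lipschitz constant at most $C\kappa$ in $\ell^2$. Fix a small $\kappa$, with $C\kappa\le1/2$. The map then has a fixed point $g$ with $\|g\|_{\ell^2}\le2\|b\|_{\ell^2}$. Put $\xi=\xi_g$.

Write $\phi^*$ for the Hardy–Littlewood maximal function of $|\phi|$, and set $m_i=\sup_{D_i}(\nabla\xi)^*$. By the Sobolev inequality on disks, the function $L(x)=\sup_{B(x,2K)}|\nabla\xi|$ satisfies $\|L\|_{L^2}\le C\|g\|_{\ell^2}$. Since $D_i$ has diameter at most $2K$, we have $m_i\le L^*(y)$ for every $y\in D_i$. The maximal theorem yields
$$\sum_im_i^2\le C\|L^*\|_{L^2}^2\le C\sqrt N .\tag{5.7}$$

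Discard the cells with $m_i>\kappa$ or $\epsilon_i>\kappa$. By (5.6) and (5.7), there are at most $C\sqrt N$ of them. Recall the standard inequality
$$|\xi(x)-\xi(y)|\le C|x-y|\,\big((\nabla\xi)^*(x)+(\nabla\xi)^*(y)\big).$$
For small $\kappa$, it shows that $\xi$ is $\frac12$-Lipschitz on the union of the remaining closed cells. By Kirszbraun's theorem, the restriction of $x\mapsto x+\xi(x)$ to this union extends to a homeomorphism $\Phi$ of the plane with $\operatorname{Lip}(\Phi-\mathrm{id})\le\frac12$.

On a remaining cell the projection $\pi_\kappa$ is inactive. So the fixed point equation gives
$$|\Phi(D_i)|=|D_i|+\int_{D_i}\operatorname{div}\xi+\int_{D_i}\det\nabla\xi=|D_i|+b_i=|z_i|^2 .$$
Moreover, $|\nabla(\Phi\circ f_i)-z_i|\le C(\epsilon_i+m_i)$ on $H$, and hence $d(\Phi(D_i);z_i)\le C(\epsilon_i+m_i)$. There are still at most $C\sqrt N$ free sides. By Lemma 3.1, the sets $\Phi(D_i)$ satisfy both inequalities in (1.4), with the sums taken over the remaining labels.

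*Step five: completing the cluster.* At most $C\sqrt N$ labels are missing. For each missing label $h$, take a separate disk of area $|z_h|^2$. Call **pieces** these disks and the components of $\bigcup_i\overline{\Phi(D_i)}$. Each component has a free side, so there are at most $C\sqrt N$ pieces.

Translate the pieces into disjoint vertical strips, so that a rightmost point of each is within distance $1$ of a leftmost point of the next. Join consecutive pieces by disjoint exterior arcs of length at most $2$, ending transversally at smooth boundary points.

Thicken each arc into a narrow corridor, and add it to the chamber at one of its ends. Restore the area of that chamber by slightly indenting a nearby part of its free boundary. Each such operation creates two trivalent vertices and changes the left-hand sides in (1.4) by $O(1)$.

The resulting cluster has the prescribed areas and satisfies (1.4). Its chambers are simply connected, and its boundary is connected and trivalent. Every edge separates two distinct cells, so every cell has at least two edges.

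Finally, suppose that $|z_h|=1$ for all $h$. Each void contains a translate of some set $\Phi(f_i(\mu+H))$, the missing neighbor across a free side. By (5.1), $|f_i(\mu+H)|\ge1/2$, so the void has area at least $1/8$. Hence $\mathcal E\in\mathcal C(N,C_K)$. ∎

## 6. Proof of orientational order

In this section and the next, $\delta=M\sqrt N$. The following consequence of [CDM] is proved in Appendix A.

**Proposition 6.1.** *Let $\mathcal E\in\mathcal C(N,M)$. There is a family of **good** cells, each with six edges and contained in a chamber, with the following properties.*

*(a) For each good cell $D$ there are a hexagon $H_D=x_D+e^{i\theta_D}H$ and a number $\eta_D\le1/100$ such that $D\subset B(x_D,1)$ and $|D\triangle H_D|\le\eta_D$. The vertices of $D$ are, in cyclic order, within $\eta_D$ of those of $H_D$.*

*(b) $\sum_D\eta_D^2\le C\delta$.*

*(c) The other cells, including the voids and the unbounded cell, have at most $C\delta$ edges in total.*

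For a good cell $D$, set $\hat\eta_D=\eta_D$ if all its neighbors are good, and $\hat\eta_D=1$ otherwise. Then
$$\sum_D\hat\eta_D^2\le C\delta .\tag{6.1}$$
By (a), a disk of radius $r\ge1$ contains at most $Cr^2$ of the points $x_D$. Also by (a), a chamber contains at most one good cell $D$, and it then differs from $H_D$ by a set of area at most $2\eta_D$.

*Proof of Theorem 1.2.* Put $\theta_h=\theta_D$ if $\mathcal E(h)$ contains a good cell $D$, and $\theta_h=0$ otherwise. The first estimate follows from Proposition 6.1. The function
$$q=\sum_{D\text{ good}}e^{6i\theta_D}1_D$$
satisfies $\|w-q\|_{L^2}^2\le C\delta$, so it suffices to prove (1.3) for $q$.

*Step one: high frequencies.* Two adjacent good cells share two vertices, so
$$|e^{6i\theta_D}-e^{6i\theta_{D'}}|\le C(\eta_D+\eta_{D'}).$$
Consider a segment of length at most $1$ that meets a good cell. Either it is covered by a chain of boundedly many adjacent closed good cells, or it meets the closure of a good cell with $\hat\eta_D=1$. Thus, for $|y|\le1$ and almost every $x$,
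$$|q(x+y)-q(x)|^2\le C\sum_{|x_D-x|\le2}\hat\eta_D^2 .$$
Integrate in $x$ and average over $|y|\le1$. By (6.1) and Plancherel's theorem,
$$\int_{|\xi|\ge1}|\hat q(\xi)|^2\,d\xi\le C\delta .\tag{6.2}$$

*Step two: $q$ is almost holomorphic.* We prove that every Schwartz function $\varphi$ satisfies
$$\Big|\int q\,\bar\partial\varphi\Big|\le C\delta\,\|\varphi\|_{L^\infty}+C\sqrt\delta\,\|\nabla\varphi\|_{H^2}.\tag{6.3}$$

Let $\Pi$ be the straight hexagon spanned by the vertices of a good cell $D$. Let $\gamma_1,\dots,\gamma_6$ be its sides, oriented counterclockwise, and let $E_1,\dots,E_6\in\mathbb C$ be the corresponding vectors. With $\omega=e^{i\pi/3}$ and a suitable numbering,
$$E_j=\ell e^{i\theta_D}\omega^j(1+\epsilon_j),\qquad|\epsilon_j|\le C\eta_D .$$
Since $\sum_jE_j=0$ and $\sum_j\omega^j=0$, we have $\sum_j\omega^j\epsilon_j=0$. As $\omega^{7j}=\omega^j$, it follows that
$$\sum_jE_j^7=\ell^7e^{7i\theta_D}\sum_j\omega^j\big(1+7\epsilon_j+O(\eta_D^2)\big)=O(\eta_D^2).\tag{6.4}$$

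Now consider
$$I_D=\sum_j(E_j/\ell)^6\int_{\gamma_j}\varphi\,dz .$$
The contributions of an edge between two good cells cancel. Hence $|\sum_DI_D|\le C\delta\|\varphi\|_{L^\infty}$.

On the other hand, split $\varphi$ into the constant $\varphi(x_D)$ and a remainder. For the constant, use (6.4). For the remainder, use $(E_j/\ell)^6=e^{6i\theta_D}+O(\eta_D)$, Stokes' theorem on $\Pi$, and $|D\triangle\Pi|\le C\eta_D$. This gives
$$I_D=2i\,e^{6i\theta_D}\int_D\bar\partial\varphi+O\big(\eta_D^2\|\varphi\|_{L^\infty}\big)+O\big(\eta_D\|\nabla\varphi\|_{L^\infty(B(x_D,1))}\big).$$
Sum over $D$. The Cauchy–Schwarz inequality and the Sobolev inequality on unit disks yield (6.3).

*Step three: low frequencies.* Let $\chi:\mathbb C\to[0,1]$ be smooth and radial, equal to $1$ on $\{1/2\le|\xi|\le1\}$, and supported in $\{1/4\le|\xi|\le2\}$. For $s\ge1$, define a Schwartz function $\varphi$ by
$$\widehat{\bar\partial\varphi}(\xi)=\chi(s\xi)\,\widehat{\bar q}(\xi).$$
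Then $\varphi$ is the convolution of $\bar q$ with a kernel of $L^1$-norm $Cs$. As $|q|\le1$, we get $\|\varphi\|_{L^\infty}\le Cs$. Moreover,
$$A_s:=\int\chi(s\xi)|\hat q|^2\,d\xi=\int q\,\bar\partial\varphi,\qquad\|\nabla\varphi\|_{H^2}^2\le CA_s .$$
By (6.3), $A_s\le Cs\delta+C\sqrt{\delta A_s}$, that is, $A_s\le Cs\delta$. Taking $s=2^j$ and using (6.2), we conclude that for $|y|\ge1$,
$$\int|q(x+y)-q(x)|^2\,dx\le C\delta+C\sum_{j\ge0}\min\{1,4^{-j}|y|^2\}\,2^j\delta\le C|y|\delta .\qquad∎$$

## 7. Proof of positional order and of its optimality

We use the rigidity theorem of Friesecke, James and Müller [FJM]: *for every disk $B$ and every $F\in H^1(B;\mathbb R^2)$, there is a rotation $O$ with*
$$\|\nabla F-O\|_{L^2(B)}\le C\,\|\operatorname{dist}(\nabla F,SO(2))\|_{L^2(B)},$$
*where $C$ does not depend on $B$.*

*Proof of Theorem 1.3(i).* For a good cell $D_0$, set
$$\mathsf e(D_0)=\sum_{|x_D-x_{D_0}|\le100r}\hat\eta_D^2 .$$
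By (6.1), $\sum_{D_0}\mathsf e(D_0)\le Cr^2\delta$. Fix a small universal constant $c_0$. All but $C\delta\varepsilon^{-2}r^2\log r$ chambers contain a good cell $D_0$ with
$$\mathsf e(D_0)\le c_0\,\varepsilon^2/\log r .\tag{7.1}$$
Fix such a cell. Since $\mathsf e(D_0)<1$, every cell appearing in the sum has only good neighbors.

*Step one: a lattice chart.* Good cells have six edges, and all vertices are trivalent. We can therefore identify $H$ with $D_0$, preserving the cyclic order of the vertices, and continue the identification across edges, one ring of hexagons at a time. The continuation is consistent because it closes up around each vertex. Adjacent good cells have centers at distance at most $2$, so we can complete $\lceil8r\rceil$ rings.

This assigns a good cell $D_\mu$ to each $\mu\in\Lambda$ with $|\mu|\le r+10$, respecting edges and vertices. We do not yet know that $\mu\mapsto D_\mu$ is injective.

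Let $F$ send $\mu$ to $x_{D_\mu}$, and the vertices of $\mu+H$ to those of $D_\mu$. Extend $F$ affinely on the six triangles of each hexagon. By Proposition 6.1(a),
$$\operatorname{dist}(\nabla F,SO(2))\le C\eta_{D_\mu}\qquad\text{on }\mu+H .$$

*Step two: induction on the radius.* Let $0\le j\le\lceil r\rceil+1$, and suppose that $\mu\mapsto D_\mu$ is injective on $\{|\mu|\le j\}$. This is trivial for $j=0$.

Then the map has bounded multiplicity on $\{|\mu|\le j+5\}$. Indeed, each such $\mu$ is a bounded number of steps from some $\mu'$ with $|\mu'|\le j$. Given $D_\mu$, there are boundedly many possibilities for $D_{\mu'}$, hence for $\mu'$, and hence for $\mu$.

Apply the rigidity theorem on $B=B(0,j+4)$. It gives a rigid motion $T$ such that $f=F-T$ has mean zero on $B$ and $\|\nabla f\|_{L^2(B)}^2\le C\mathsf e(D_0)$. For $|x|\le j+2$,
$$|f(x)|\le C\int_B\frac{|\nabla f(y)|}{|x-y|}\,dy\le C\|\nabla f\|_{L^\infty(B(x,1))}+C\sqrt{\log r}\,\|\nabla f\|_{L^2(B)} .$$
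Since $\nabla f$ is constant on each triangle, its $L^\infty$-norm on $B(x,1)$ is at most $C\|\nabla f\|_{L^2(B)}$. By (7.1),
$$|F-T|\le C\sqrt{c_0}\,\varepsilon\qquad\text{on }B(0,j+2).\tag{7.2}$$
For small $c_0$, the points $x_{D_\mu}=F(\mu)$ with $|\mu|\le j+1$ are therefore distinct. This continues the induction, and the constant in (7.2) does not depend on $j$.

At the last step, (7.2) holds on $B(0,r+3)$. So for $|\mu|\le r+2$, the chamber containing $D_\mu$ differs from $T(\mu+H)$ by a set of area at most $C\sqrt{c_0}\,\varepsilon\le\varepsilon$. Thus $\mathcal E$ is an $\varepsilon$-honeycomb in $B(x,r)$ for every $x\in D_0$. ∎

*Proof of Theorem 1.3(ii).* Let $s=N^{1/4}/\sqrt{\log N}$, with $N$ large.

*Step one: the construction.* Let $\chi:\mathbb R\to[0,1]$ be smooth, equal to $1$ on $(-\infty,1/3]$ and to $0$ on $[2/3,\infty)$. Set
$$\Psi(x)=\frac{x_2}{10}\,\chi\Big(\frac{\log|x|}{\log s}\Big),\qquad X=(\partial_2\Psi,-\partial_1\Psi).$$
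The field $X$ is divergence-free, with $|X|\le C$ and $|\nabla X|\le C/((1+|x|)\log s)$.

Its time-one flow $\Phi_0$ preserves area. It is the translation by $1/10$ on $B(0,5)$ and the identity outside $B(0,s^{2/3})$. By Gronwall's inequality, $|\nabla\Phi_0-I|\le C/((1+|x|)\log s)$. Hence
$$\sum_{\mu\in\Lambda}\|\nabla\Phi_0-I\|_{L^\infty(\mu+H)}^2\le\frac C{\log s}.$$

Let $\Phi$ be the diffeomorphism obtained by placing a copy of $\Phi_0$ at each point of the sublattice $\Lambda'=\lceil4s\rceil\Lambda$. Take the first $N$ hexagons, row by row, of a rhombus with $\lceil\sqrt N\rceil$ hexagons per side. Let $\mathcal E$ consist of their images under $\Phi$.

At most $CN/s^2$ copies of $\Phi_0$ affect the rhombus. So Lemma 3.1 gives
$$P(\mathcal E)\le\lambda N+C\sqrt N+\frac{CN}{s^2\log s}\le\lambda N+M_*\sqrt N ,$$
and $\mathcal E\in\mathcal C(N,M_*)$.

*Step two: no honeycomb fits.* Suppose that $\mathcal E$ is an $\varepsilon$-honeycomb in a disk of radius $10s$, with respect to the honeycomb $\{T(\mu+H)\}_{\mu\in\Lambda}$. This disk contains $B(p,2s)$ for some $p\in\Lambda'$. Consider the connected ring of lattice points
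$$\Gamma=\big\{\mu\in\Lambda:\ \big||T\mu-p|-s\big|\le2\big\}.$$

For $\mu\in\Gamma$, the chambers near $T\mu$ are undeformed hexagons. By (2.1), $\operatorname{dist}(T\mu,\Lambda)\le C\varepsilon$, and the rotation angle of $T$ is within $C\varepsilon$ of a multiple of $\pi/3$. After composing $T$ with a symmetry of $\Lambda$, we may assume that this angle is at most $C\varepsilon$ in absolute value.

Then $T\mu-\mu$ changes by at most $C\varepsilon$ between neighboring lattice points. If $\varepsilon$ is small, it therefore stays close to a single lattice vector on all of $\Gamma$. We may take that vector to be $0$.

By convexity, $|Tx-x|\le C\varepsilon$ on the convex hull of $\Gamma$, which contains $p+H$. But every chamber near $p$ is a hexagon centered in $\Lambda+1/10$. By (2.1), none of them is within $\varepsilon$ of $T(p+H)$ if $\varepsilon$ is a small enough universal constant. This is a contradiction. ∎

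## Appendix A. The good cells of a low-energy cluster

Proposition 6.1 controls the vertices of the cells, so it does not follow from the statement of Theorem A. We derive it from two estimates in [CDM].

Let $D$ be a bounded cell of $\mathcal E\in\mathcal C(N,M)$, with $k_D$ edges. Let $\sigma_D$ be the sum of the signed areas between its edges and their chords, each truncated to $[-1/2,1/2]$.

**(I)** ([CDM, Theorem 5.1].) *There are universal constants $a_1,a_2>0$ such that*
$$P(D)+a_1(k_D-6)+\lambda\sigma_D\ge2\lambda\min\{1,|D|\}+a_2|k_D-6| .$$

**(II)** ([CDM, Section 4], step one and the final estimate of step two.) *Suppose that $k_D=6$, that $1/100\le|D|\le1$, and that $\delta_D=P(D)+\lambda\sigma_D-2\lambda|D|$ is sufficiently small. Then the vertices of $D$ span, in their cyclic order, a convex hexagon $\Pi$. The sets $D$ and $\Pi$ are close in Hausdorff distance to one unit-area regular hexagon, with distance tending to $0$ with $\delta_D$. Moreover,*
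$$|\Pi\triangle H_*|^2+|D\triangle\Pi|^2+(1-|D|)\le C\delta_D$$
*for a regular hexagon $H_*$ of area $|\Pi|$.*

*Proof of Proposition 6.1.* For a cell contained in a chamber, set
$$\delta_D=P(D)+a_1(k_D-6)+\lambda\sigma_D-2\lambda|D| .$$
For a void, whose area may be large, use the same formula without the last term. By (I), $\delta_D\ge a_2|k_D-6|$ for every bounded cell. A void with six edges has $\delta_D\ge2\lambda/100$.

Let $k_\infty$ and $P_\infty$ be the number of edges and the perimeter of the unbounded cell. Euler's formula gives $\sum_D(6-k_D)=6+k_\infty$, where the sum runs over the bounded cells.

In $\sum_D\sigma_D$, only the exterior edges survive. By Dido's inequality, the truncated area of an edge of length $L$ is at most $\min\{1/2,L^2/(2\pi)\}\le L/(2\sqrt\pi)$ in absolute value. Hence $\lambda|\sum_D\sigma_D|\le P_\infty$. Since $\sum_DP(D)=2P(\mathcal E)-P_\infty$, we obtain
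$$\sum_D\delta_D+a_1k_\infty\le2P(\mathcal E)-2\lambda N\le2\delta .\tag{A.1}$$

Fix a small constant $\delta_0<\min\{a_2,2\lambda/100\}$, and call a bounded cell good if $\delta_D\le\delta_0$. A good cell has six edges and lies in a chamber. Every other bounded cell satisfies $k_D\le6+\delta_D/a_2\le C\delta_D$, so (A.1) proves (c).

For a good cell, apply (II). Near the middle of each side of $H_*$, the set $\Pi\triangle H_*$ contains the region between two lines. The $L^1$-norm of an affine function on an interval controls its coefficients, and consecutive sides are transversal. So the vertices of $\Pi$ are within $C|\Pi\triangle H_*|$ of those of $H_*$.

Since $|H_*|=1+O(\sqrt{\delta_D})$, rescaling $H_*$ to unit area gives (a) with $\eta_D=C\sqrt{\delta_D}$. Then (b) follows from (A.1). ∎
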